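# The Price of Transpositions in Monte-Carlo DAG Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo search saves samples by merging transpositions, but a wrong estimate of a shared leaf then misleads every position above it. Known $(\varepsilon,\delta)$-correct algorithms for two-player game graphs guard against this with a union bound over the $n$ leaves, which costs a factor $\ln n$. We determine when this factor is needed. Let $m$ be the average number of ancestors of a leaf. If one player makes any number of moves and the other then does the same, the optimal worst-case sample complexity is
$$\Theta\big(n\varepsilon^{-2}(\ln\ln m+\ln(1/\delta))\big).$$
One more change of player brings back the factor $\ln n$. The doubly logarithmic rate is also optimal for single-player graphs when a best leaf is wanted from every position. Our algorithm sets the confidence level of each leaf online by multiplicative weights. It also gives the worst-case noisy query complexity of DNF formulas of a given size, including the leading constant.

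**Keywords:** DAG, MCTS, BAI, BLI, Transpositions, Noisy Queries

## 1 Introduction

Monte-Carlo tree search (MCTS) chooses a move from noisy evaluations of later positions, and uses bandit rules to decide which positions to evaluate [Browne et al., 2012]. In many games several move sequences reach the same position. Merging these transpositions turns the tree into a single rooted directed acyclic graph (SR-DAG) with far fewer leaves. Pélissier, Nakamura and Tabata [2019] studied Best Arm Identification (BAI) and Best Leaf Identification (BLI) on such graphs, with feature selection as their main example.

Merging also has a statistical cost, since one bad estimate now affects many lines of play. The usual protection is to make all $n$ leaf confidence intervals valid at once. This multiplies the sample complexity by $\ln n$. Kaufmann and Koolen [2017] suspected that on trees the factor is an artifact of the analysis. Pélissier et al. dropped it on a small feature graph, used five times fewer samples, and saw no errors. How much of it does a DAG really require?

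The answer depends on how often the turn changes. Call a maximal run of moves by one player a *phase*. For graphs of polynomial size and constant risk, the worst-case number of samples per leaf, in units of $\varepsilon^{-2}$, is as follows.

| Problem | Known upper bound | This paper |
|---|---|---|
| One phase, best arm at the root | $O(1)$, tight | |
| One phase, best leaf from each node | $O(\ln n)$ | $\Theta(\ln\ln n)$ |
| Two phases, best arm at the root | $O(\ln n)$ | $\Theta(\ln\ln n)$ |
| Three or more phases, best arm at the root | $O(\ln n)$ | $\Theta(\ln n)$ |

**Related work.** For a single maximum the complexity is $\Theta(n\varepsilon^{-2}\ln(1/\delta))$ [Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004]. Maximin trees were studied by Garivier et al. [2016], deeper trees by Kaufmann and Koolen [2017], and games with transpositions by Huang et al. [2017]. Two-phase DAGs are the max-min grouped bandits of Wang and Scarlett [2022] and the bottleneck bandits of Du et al. [2021]. The finite-sample bounds in these works adapt to the gaps between values, but are no better than $n\varepsilon^{-2}\ln(n/\delta)$ in the worst case. Optimality results for $\delta\to0$ [Degenne and Koolen, 2019] do not see the term studied here. Pelissier [2026] uses shared leaves to shorten certificates for the root decision in single-player DAGs.

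The Boolean version is the noisy decision tree model of Feige et al. [1994]. The closest upper bound is that of Kenyon and King [1994]: a DNF with terms of size at most $k$ needs $O(n\ln(k/\delta))$ queries. For long terms this is again $n\ln n$. Leading constants are known for threshold functions [Wang et al., 2024; Gu et al., 2025]. Gu et al. [2026] prove a general lower bound which, at constant noise, also gives the order of our lower bound for DNFs.

Our weight update is in the spirit of sleeping experts [Freund et al., 1997] and online set cover [Alon et al., 2009]. Tests that are expensive for only one outcome appear in Assadi and Wang [2020] and Gu et al. [2025]. Our lower bounds compare an instance with many alternatives at once, as do Simchowitz et al. [2017].

**Our contribution.** We give an algorithm for two-phase DAGs that replaces $\ln n$ by $\ln\ln m$ (Theorem 1). We prove that this is optimal and that it fails with three phases (Theorem 2). We obtain the same optimal rate for BLI from every node (Theorem 3), and the exact asymptotic complexity of noisy DNF evaluation (Theorem 4). The new ingredient is the choice of confidence levels in Lemma 2. The same numbers then tell the algorithm where to look for its own mistakes. All proofs are in the supplementary materials.

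## 2 Best Arm Identification in Two-Player SR-DAGs

### 2.1 SR-DAG formalism

Let $\mathcal D$ be a known SR-DAG with root $s_0$ and a set $\mathcal L$ of $n$ leaves. Each internal node belongs to Max or to Min, and the root belongs to Max. The oracle of a leaf $\ell$ returns independent samples from an unknown distribution on $[0,1]$ with mean $\mu_\ell$. The value $V(s)$ is $\mu_s$ at a leaf. At an internal node it is the maximum or the minimum of the values of the children.

An algorithm is *$(\varepsilon,\delta)$-correct* if, for all leaf distributions, it returns a child of $s_0$ with value at least $V(s_0)-\varepsilon$ with probability at least $1-\delta$. Its *sample complexity* is the supremum over leaf distributions of $\mathbb E\tau$, where $\tau$ counts the oracle calls. Throughout, $0<\varepsilon\le1/6$ and $0<\delta\le1/8$. Implied constants are universal unless marked otherwise.

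Let $\mathcal L(s)$ be the set of leaves reachable from $s$, and put
$$m(\mathcal D)=\frac1n\sum_s|\mathcal L(s)|.$$
This is the average number of ancestors of a leaf, counting the leaf itself. It is also the average number of nodes touched by the update-all backpropagation of Pélissier et al.

We say that $\mathcal D$ has *at most $r$ phases* if the owner changes at most $r-1$ times along every path. The depth is unrestricted.

With at most two phases, no Max node lies below a Min node. Let $\mathcal T$ consist of the sets $\mathcal L(s)$, where $s$ ranges over the Min nodes and leaves that have a Max parent. Then
$$V(s_0)=v^*:=\max_{T\in\mathcal T}v(T),\qquad v(T):=\min_{\ell\in T}\mu_\ell .$$
An $\varepsilon$-optimal set gives an $\varepsilon$-optimal arm, namely the first move of a path of Max nodes leading to it.

We may therefore work with any nonempty family $\mathcal T$ of nonempty subsets of $\mathcal L$. Fix $m\ge1$ with $\sum_T|T|\le mn$; for a DAG, $m=m(\mathcal D)$ will do. The complexity term is
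$$\Lambda=\min\Big\{2+\log_2m,\ \max_{T\in\mathcal T}|T|\Big\}.$$

### 2.2 Sweep-MCDS

#### 2.2.1 Testing one leaf

We use a test that pays for extra confidence only when it fires.

**Lemma 1.** *Let $a<b\le a+1$, $0<\alpha\le1/2$ and $x\ge1$. There is a procedure $\mathtt{Test}(\ell,a,b,\alpha,x)$ that draws a bounded number of fresh samples of $\ell$ and then either fires or does not. Its probability $\pi$ of firing satisfies the following.*

*(i) If $\mu_\ell\le a$, then $\pi\ge1-\alpha$.*

*(ii) If $\mu_\ell\ge b$, then $\pi\le\alpha/x$.*

*(iii) For every $\mu_\ell$, the expected number of samples is $O\big((b-a)^{-2}(\ln(1/\alpha)+\pi\ln x)\big)$.*

Replacing each sample $X$ by $1-X$ defines the test for $a>b$. The inequalities on $\mu_\ell$ in (i) and (ii) are then reversed.

#### 2.2.2 Choosing the confidence levels

A sweep visits every leaf once. It chooses the parameter $x$ of each test, called the *load*, from the earlier outcomes.

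> **Sweep.** Declare every $T\in\mathcal T$ *open*, with weight $w_T=|T|/m$. For each leaf $\ell$ in turn:
>
> 1. Set $x_\ell=1+\sum_{T\text{ open},\ T\ni\ell}w_T$, and test $\ell$ with load $x_\ell$.
> 2. If the test fires, close every set containing $\ell$.
> 3. Otherwise multiply $w_T$ by $1+1/x_\ell$ for every open $T\ni\ell$.

**Lemma 2.** *For every order of the leaves and all outcomes of the tests,*
$$\text{(a)}\ \ \sum_{\ell\text{ fires}}x_\ell\le2n,\qquad\qquad\text{(b)}\ \ \sum_{\substack{\ell\in T\\ T\text{ open when }\ell\text{ is reached}}}\frac1{x_\ell}\le\Lambda\quad\text{for every }T\in\mathcal T.$$

By (a), the terms $\ln x$ in Lemma 1 add up to $O(n)$. By (b), any given set is closed by mistake with probability at most $\alpha\Lambda$. So $\alpha$ can be about $\delta/\Lambda$ rather than $\delta/n$.

#### 2.2.3 Repairing the misses

With so large an $\alpha$, the sweep misses many bad leaves, and many bad sets remain open. Checking each of them in full would be too expensive. However, the missed leaves are a small random share of those that should have fired, so by (a) their total load is small. By (b), an open set contains few leaves of small load. Retesting its leaves in order of increasing load therefore finds a miss quickly.

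> **Decide**$(\theta,\gamma,\eta)$. Put $u=\ln(\Lambda/\eta)$ and $\alpha=\eta/(162\Lambda u)$. For $k\ge0$ put $\theta_k=\theta+2^{-k}\gamma$ and $\alpha_k=32^{-k}\alpha$. *Test $k$ of $\ell$* means $\mathtt{Test}(\ell,\theta_{k+1},\theta_k,\alpha_k,x_\ell)$, and its *key* is $16^kx_\ell$.
>
> 1. Run Sweep in any fixed order, using test $0$. The loads do not change afterwards.
> 2. While there is an open set, choose one, say $T$, and *scan* it.
>    - List the tests $k\ge1$ of the leaves of $T$ whose key is at most $n/(\Lambda u)$.
>    - Run them in order of increasing key, skipping those run before.
>    - If a test of $\ell$ fires, close every set containing $\ell$ and end the scan.
>    - If none fires, return $T$.
> 3. Return *none*.

**Proposition 3.** *Let $0<\gamma\le1$ and $0<\eta\le1/8$. With probability at least $1-\eta$, either Decide returns a set with $v(T)>\theta$, or it returns none and $v^*<\theta+\gamma$. The expected number of samples is $O(nu\gamma^{-2})$ in step 1 and $O(n\gamma^{-2})$ in step 2.*

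The full algorithm searches over the threshold.

> **Sweep-MCDS.** Set $\lambda=0$, $d=1$ and $R=\lceil\log_{3/2}(1/\varepsilon)\rceil$. Let $\hat T$ be any set of $\mathcal T$. For $i=1,\dots,R$:
>
> 1. Call Decide$(\lambda+d/3,\ d/3,\ 2^{i-R-1}\delta)$.
> 2. If it returns a set $T$, put $\hat T\gets T$ and $\lambda\gets\lambda+d/3$.
> 3. Put $d\gets2d/3$.
>
> Return $\hat T$.

### 2.3 Sample complexity guarantees

**Theorem 1.** *For every family $\mathcal T$, Sweep-MCDS returns a set with $v(\hat T)\ge v^*-\varepsilon$ with probability at least $1-\delta$. Its sample complexity is*
$$O\Big(\frac n{\varepsilon^2}\ln\frac\Lambda\delta\Big).$$

Singletons give $\Lambda=1$, which is the rate of median elimination. Sets of size $k$ give $\Lambda\le k$, which is the rate of Kenyon and King. Polynomially many sets of any sizes give $\Lambda=O(\ln n)$.

Let $S_r$ be the optimal sample complexity of $(\varepsilon,\delta)$-correct BAI on the hardest SR-DAG with $n$ leaves, at most $r$ phases and $m(\mathcal D)\le m$.

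**Theorem 2.** *For $16\le m\le2^n$,*
$$S_1=\Theta\Big(\frac n{\varepsilon^2}\ln\frac1\delta\Big),\qquad S_2=\Theta\Big(\frac n{\varepsilon^2}\Big(\ln\ln m+\ln\frac1\delta\Big)\Big).$$
*For every $r\ge3$,*
$$S_r=\Omega\Big(\frac n{\varepsilon^2}\ln\frac{\min(m,n)}\delta\Big)\qquad\text{and}\qquad S_r=O\Big(\frac n{\varepsilon^2}\ln\frac n\delta\Big).$$

The first rate is classical. The last two bounds match whenever $m\ge n^c$ for a fixed $c>0$.

***Remark.*** *Given the sets, a sweep takes $O(mn)$ arithmetic operations besides sampling. The ancestors of a leaf are updated once per sweep, not once per sample. To keep the gap-dependent guarantee of an earlier algorithm as well, alternate samples between the two algorithms, each at risk $\delta/2$, and stop when either stops.*

## 3 Best Leaf Identification from Every Node

Now let every internal node belong to Max. The best leaf below the root is then just the best of $n$ arms. The purpose of a DAG, however, is that the same samples inform many positions. We therefore ask for a leaf $\hat\ell(s)\in\mathcal L(s)$ at every node $s$.

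> **Sweep-BLI.** Let $\mathcal T$ consist of all the sets $\mathcal L(s)$, with $m=m(\mathcal D)$. Put $\gamma=\varepsilon/3$ and $\alpha=\delta/(\Lambda+3)$.
>
> 1. For each leaf, compute the mean $Y_\ell$ of $\lceil\ln(1/\alpha)/(2\gamma^2)\rceil$ samples.
> 2. Run Sweep in order of decreasing $Y_\ell$, using $\mathtt{Test}(\ell,Y_\ell-\gamma,Y_\ell-2\gamma,\alpha,x_\ell)$.
> 3. Let $\hat\ell(s)$ be the leaf that closed $\mathcal L(s)$. If that set is still open, take any of its leaves.

**Theorem 3.** *Let $16\le m\le2^n$. On every single-player SR-DAG with $m(\mathcal D)\le m$, Sweep-BLI satisfies*
$$\mathbb P\big[\mu_{\hat\ell(s)}\ge V(s)-\varepsilon\big]\ge1-\delta\qquad\text{for each node }s,$$
*and has sample complexity $O\big(n\varepsilon^{-2}(\ln\ln m+\ln(1/\delta))\big)$. On some such DAG, every algorithm with this guarantee needs this order of samples.*

***Remark.*** *The guarantee holds for each node, not for all nodes simultaneously. It covers a starting position chosen by anyone who knows the means but has not seen the samples.*

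## 4 Applications

### 4.1 Feature selection

Take the lattice of subsets of $f$ features, with the subsets of size $d$ as leaves. Here $n=\binom fd$ and $m(\mathcal D)=2^d$. One run of Sweep-BLI uses $O(n\varepsilon^{-2}\ln(d/\delta))$ evaluations. For any given set of at most $d$ imposed features, it supplies an $\varepsilon$-optimal completion with probability at least $1-\delta$. The union bound pays $\ln n\ge d\ln(f/d)$ in place of $\ln d$.

Next suppose that we choose $d$ features and an adversary deletes $r$ of them, where $1\le r<d$. The leaves are the subsets of size $d-r$, and each can arise from at most $f^r$ of our choices. Theorem 1 finds an $\varepsilon$-optimal robust choice, with $\ln\Lambda=O(\ln r+\ln\ln(f+2))$.

### 4.2 Boolean formulas with noisy inputs

Fix $p\in(0,1/2)$. Each query to a variable returns the wrong bit independently with probability $p$. Put
$$\rho=\frac{1-p}p,\qquad D=(1-2p)\ln\rho .$$

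**Theorem 4.** *Consider DNF formulas, not necessarily monotone, with $n$ variables and at most $mn$ occurrences of literals. Define $\Lambda$ from the terms of the formula.*

*(a) Every such formula can be evaluated with error probability at most $\delta$, with an expected number of queries at most*
$$\frac nD\ln\frac\Lambda\delta+O_p\Big(n\ln\ln\frac\Lambda\delta\Big).$$

*(b) If $m\to\infty$, $m\le2^n$ and $\delta\to0$, the optimal expected number of queries for the hardest such formula is*
$$(1+o(1))\,\frac nD\Big(\ln\ln m+\ln\frac1\delta\Big).$$

*(c) Some monotone formula of depth three and size $O(n^{4/3})$ needs $\Omega_p(n\ln n)$ queries.*

In particular, every polynomial-size DNF or CNF can be evaluated with $O_p(n\ln\ln n)$ noisy queries at constant risk.

## 5 Summary and Discussions

On two-player DAGs, no number of samples per leaf that depends only on $\varepsilon$ and $\delta$ is enough for correctness. With two phases the necessary increase is only $\ln\ln m$, and one pass of multiplicative weights finds where to spend it. With three phases the union bound has the right order, already on graphs of size $O(n^{4/3})$.

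**Future directions.** Our bounds are worst-case over the means, and we have not proved a gap-dependent version with the factor $\ln\ln m$. We assume that the DAG is known, so combining the sweep with an expansion policy is a further question. The constants outside the leading term of Theorem 4 are not optimized, and we report no experiments.

# Supplementary materials

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $g=b-a$ and $n_0=\lceil128g^{-2}\ln(2/\alpha)\rceil$. Let $j^*$ be the least integer $j\ge0$ with $\alpha^{8^j}\le\alpha/x$. For $j=0,\dots,j^*$, draw $8^jn_0$ fresh samples, with mean $Y_j$, and stop without firing if
$$Y_j>t_j:=a+\tfrac g2\big(1-2^{-j-1}\big).$$
Fire if this never happens.

Let $d_j=2^{-j-4}g$. By Hoeffding's inequality, each of the events $Y_j\ge\mu_\ell+d_j$ and $Y_j\le\mu_\ell-d_j$ has probability at most
$$\exp(-2^jn_0g^2/128)\le q_j:=(\alpha/2)^{2^j}.$$

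(i) If $\mu_\ell\le a$, then $t_j\ge\mu_\ell+g/4\ge\mu_\ell+d_j$. So the test fails to fire with probability at most $\sum_jq_j\le\alpha$.

(ii) If $\mu_\ell\ge b$, firing requires $Y_{j^*}\le\mu_\ell-g/2$. This has probability at most $\exp(-8^{j^*}n_0g^2/2)\le\alpha^{8^{j^*}}\le\alpha/x$.

(iii) Stages $0,\dots,j$ use at most $2\cdot8^jn_0$ samples. Stopping without firing at a stage $j\ge1$ requires
$$Y_j-Y_{j-1}>t_j-t_{j-1}=4d_j>d_j+d_{j-1}.$$
Whatever $\mu_\ell$ is, this has probability at most $2q_{j-1}$. Runs that do not fire therefore contribute at most
$$2n_0\Big(1+2\sum_{j\ge1}8^jq_{j-1}\Big)=O(n_0)$$
to the expectation. A run that fires uses at most $2\cdot8^{j^*}n_0\le16n_0\big(1+\ln x/\ln(1/\alpha)\big)$ samples. Since $n_0=O(g^{-2}\ln(1/\alpha))$, the bound follows. ∎

**Proof of Lemma 2.** (a) The total weight of the open sets starts at no more than $n$ and is never negative. A leaf that does not fire increases it by $(x_\ell-1)/x_\ell<1$. A leaf that fires decreases it by $x_\ell-1$. If $N$ leaves fire, then
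$$\sum_{\ell\text{ fires}}(x_\ell-1)\le n+(n-N),$$
which is (a).

(b) Each term is at most $1$, so the sum is at most $|T|$. For the other bound, let $\sigma$ be the running value of the sum. Since $1+y\ge2^y$ on $[0,1]$, we have $w_T\ge2^\sigma|T|/m$ while $T$ is open. The terms added while $\sigma<\log_2m$ total at most $1+\log_2m$. Every later term has $x_\ell>w_T\ge|T|$, so the later terms total at most $1$. ∎

## B Proof of Theorem 1

### B.1 Proof of Proposition 3

Imagine that all tests with $k\ge1$ are drawn independently right after the sweep, and that step 2 looks up and pays for only those it needs. This does not change the law of the run. Let $J_\ell$ be the least $k\ge0$ such that test $k$ of $\ell$ fires, or $\infty$ if there is none. Define
$$Z=\sum_{\ell:\ 1\le J_\ell<\infty}16^{J_\ell}x_\ell .$$

**The missed leaves have small total key.** Condition on the history when the sweep reaches $\ell$. This fixes $x_\ell$ and the open sets. Write $\mathbb P_\ell$ for the conditional probability, and put $\pi_\ell=\mathbb P_\ell[J_\ell=0]$. Let $k\ge1$.

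- If $\mu_\ell>\theta_k$, property (ii) of test $k$ gives $\mathbb P_\ell[J_\ell=k]\le\alpha_k/x_\ell$.
- If $\mu_\ell\le\theta_k$, property (i) of test $k-1$ gives $\mathbb P_\ell[J_\ell=k]\le\alpha_{k-1}$. Also $\mu_\ell\le\theta_1$, so property (i) of test $0$ gives $\pi_\ell\ge1/2$.

In both cases,
$$x_\ell\,\mathbb P_\ell[J_\ell=k]\le\alpha_{k-1}(1+2\pi_\ell x_\ell).$$
We have $\sum_{k\ge1}16^k\alpha_{k-1}=32\alpha$, and Lemma 2(a) gives $\mathbb E\sum_\ell\pi_\ell x_\ell\le2n$. Hence
$$\mathbb EZ\le160\,\alpha n.\tag{1}$$

**A returned set is good.** By (1) and Markov's inequality, $Z\le n/(\Lambda u)$ except with probability $160\alpha\Lambda u$. Assume this bound, and let $\mu_\ell\le\theta$. Almost surely $J_\ell<\infty$, because test $k$ fails to fire with probability at most $\alpha_k\to0$.

If $J_\ell=0$, the sweep closes every set containing $\ell$. Otherwise test $J_\ell$ of $\ell$ has key at most $Z$, so it is on the list of every scanned set containing $\ell$. It closes all those sets as soon as it is run. In neither case can such a set be returned. Thus a returned set has $v(T)>\theta$.

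**A good set stays open.** Suppose $v^*\ge\theta+\gamma$, and fix $T^*$ with $v(T^*)=v^*$. Each $\ell\in T^*$ has $\mu_\ell\ge\theta_k$ for all $k$. By (ii),
$$\mathbb P_\ell[J_\ell<\infty]\le\sum_{k\ge0}\frac{\alpha_k}{x_\ell}\le\frac{2\alpha}{x_\ell}.$$
If $T^*$ is ever closed, then $J_\ell<\infty$ for some $\ell\in T^*$ that the sweep reached while $T^*$ was open. By Lemma 2(b), this has probability at most $2\alpha\Lambda$. Otherwise the answer is not *none*.

The total error probability is at most $160\alpha\Lambda u+2\alpha\Lambda\le\eta$, since $u\ge1$.

**Number of samples.** Test $k$ has width $2^{-k-1}\gamma$. Since $\alpha\le1/32$, we have $\ln(1/\alpha_k)\le(k+1)\ln(1/\alpha)\le2^k\ln(1/\alpha)$. Also $\ln(1/\alpha)=O(u)$ and $\ln x\le x$. The decision to run a test precedes its samples. So by (iii), the expected cost of either step is $O(\gamma^{-2})$ times the expectation of
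$$u\sum_{\text{tests }(\ell,k)\text{ run}}8^k\ +\sum_{\text{tests }(\ell,k)\text{ run that fire}}4^kx_\ell ,\tag{2}$$
where the sums range over that step. For step 1, Lemma 2(a) bounds (2) by $un+2n$.

In step 2, a test of $\ell$ that is run and fires has index $J_\ell$. Indeed, the tests of $\ell$ with smaller index have already been run, and none fired because the scanned set is open. Afterwards no open set contains $\ell$. So the second sum in (2) is at most $Z$.

A scanned set $T$ was open throughout the sweep. By Lemma 2(b), a scan that goes up to key $y$ contributes at most
$$\sum_{\ell\in T}\ \sum_{k\ge1:\ 16^kx_\ell\le y}8^k\ \le\ \sum_{\ell\in T}\frac y{x_\ell}\sum_{k\ge1}2^{-k}\ \le\ \Lambda y$$
to the first sum. The scans that end with a firing end at keys $16^{J_\ell}x_\ell$ of distinct leaves, and these keys total at most $Z$. There is at most one other scan, and for it $y\le n/(\Lambda u)$. So for step 2, expression (2) is at most $u\Lambda Z+n+Z$. By (1) and the choice of $\alpha$, its expectation is at most $3n$. ∎

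Apart from the cost of step 1, this proof uses only properties (i) and (ii) of test $0$.

### B.2 The search over thresholds

The risks of the $R$ calls add up to less than $\delta$. If every call is correct, the inequalities $v(\hat T)\ge\lambda$ and $v^*\le\lambda+d$ hold initially and after each round. At the end $d=(2/3)^R\le\varepsilon$, so $\hat T$ is $\varepsilon$-optimal.

Round $R-j$ has $\gamma\ge(3/2)^j\varepsilon/3$ and $\eta=2^{-j-1}\delta$. By Proposition 3, the expected total cost is
$$O\Big(\frac n{\varepsilon^2}\sum_{j\ge0}\Big(\frac49\Big)^j\Big(\ln\frac\Lambda\delta+j+1\Big)\Big)=O\Big(\frac n{\varepsilon^2}\ln\frac\Lambda\delta\Big).\qquad∎$$

## C Proof of Theorem 2

The upper bounds on $S_1$ and $S_2$ follow from Theorem 1. For any number of phases, $\lceil2\varepsilon^{-2}\ln(2n/\delta)\rceil$ samples per leaf estimate all means within $\varepsilon/2$ with probability at least $1-\delta$. All node values are then known within $\varepsilon/2$, which gives the upper bound on $S_r$.

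For the lower bounds, every leaf is Bernoulli with mean $p$ (*low*) or $1-p$ (*high*). Let $\rho$ and $D$ be as in Section 4.2. Then $D$ is the Kullback–Leibler divergence between the two laws, in either direction. For Theorems 2 and 3 we take $p=1/2-\varepsilon$, so that $\rho\le2$ and $D\le12\varepsilon^2$. We may assume that the algorithm has finite expected cost on every instance.

### C.1 A change of measure

**Lemma 4.** *Fix an instance with law $\mathbb P$, and disjoint sets of leaves $A_1,\dots,A_K$. Let $\mathbb P_j$ be the law after exchanging high and low on $A_j$, and let $N_j$ count the samples from $A_j$. Let $F_1,\dots,F_K$ be events determined by the output, and let $H>1$. Then*
$$\frac DK\sum_j\mathbb E_jN_j\ \ge\ \Big(\frac1K\sum_j\mathbb P_j[F_j]-\xi\Big)\ln H-1$$
*in each of the following cases:*

*(a) all $F_j$ equal one event $F$ with $\mathbb P[F]\le\delta$, and $\xi=\delta+\sqrt{\rho H\delta/K}$;*

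*(b) the $F_j$ are disjoint, and $\xi=\rho H/K$.*

**Proof.** Follow the likelihood ratio of $\mathbb P_j$ to $\mathbb P$ until it is at least $H$ or the algorithm stops. Let $M_j$ be its final value.

Under $\mathbb P$, these stopped processes are martingales that start at $1$ and are bounded by $\rho H$. At most one of them moves at each step, so the product of any two distinct ones is also a martingale. Hence the $M_j$ are uncorrelated, with mean $1$ and variance at most $\rho H$.

In case (a), Cauchy–Schwarz applied to $\frac1K\sum_j(M_j-1)$ and $\mathbf 1_F$ gives
$$\frac1K\sum_j\mathbb E[M_j\mathbf 1_{F_j}]\le\xi .$$
In case (b), the same inequality follows from $M_j\le\rho H$. On $\{M_j<H\}$, the variable $M_j$ is the likelihood ratio of the whole run. Therefore
$$\mathbb P_j[M_j\ge H]\ \ge\ \mathbb P_j[F_j]-\mathbb P_j[F_j,\ M_j<H]\ \ge\ \mathbb P_j[F_j]-\mathbb E[M_j\mathbf 1_{F_j}].$$

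Wald's identity gives $D\,\mathbb E_jN_j\ge\mathbb E_j\ln M_j$. The negative part of $\ln M_j$ is at most $1/M_j$, and $\mathbb E_j[1/M_j]\le1$. So
$$D\,\mathbb E_jN_j\ge\mathbb P_j[M_j\ge H]\ln H-1.$$
Averaging over $j$ completes the proof. ∎

### C.2 One phase

Let the root have $n$ leaf children, all low. This DAG has $m(\mathcal D)=2$. At least $n-1$ leaves are each returned with probability at most $1/2$. Making such a leaf $\ell$ high raises that probability to at least $1-\delta$.

The standard change of measure [Kaufmann et al., 2016, Lemma 1] bounds $D\,\mathbb EN_\ell$ below by the binary divergence between these two probabilities. Here $N_\ell$ counts the samples of $\ell$. Thus
$$D\,\mathbb EN_\ell\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}\ge\tfrac16\ln\tfrac1\delta .$$
Hence $S_r=\Omega(n\varepsilon^{-2}\ln(1/\delta))$ for every $r$. It remains to prove the terms that do not involve $\delta$. In doing so we may assume that the parameters $k$ and $K$ below exceed any fixed constant.

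### C.3 Two phases

Let $2k\le B\le n$, and form $\lfloor n/B\rfloor$ disjoint blocks of $B$ leaves. For every $k$-subset of every block, give the root a Min child with those leaves as children. The remaining leaves are children of the root and are always low.

Let $X$ be a uniformly random instance with exactly $k-1$ high leaves in each block. It has
$$n'=\lfloor n/B\rfloor(B-k+1)$$
low leaves in the blocks. Choose one of them, $I$, uniformly, and let $Y$ be the instance obtained by making $I$ high.

Under $Y$, exactly one child $s_Y$ of the root is high. Its children are the $k$ high leaves in the block of $I$. Each possible $Y$ arises from exactly $k$ equally likely pairs $(X,I)$. So given $Y$, the leaf $I$ is uniform on $\mathcal L(s_Y)$.

Suppose that for each $Y$ we have an output event $F_Y$ with $\mathbb P_Y[F_Y]\le\delta$. Let $\beta$ be the average of $\mathbb P_X[F_Y]$ over $(X,I)$. Apply Lemma 4(a) to the instance $Y$, the $k$ singletons of $\mathcal L(s_Y)$, and
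$$H=\frac{k/\delta}{\ln(k/\delta)}.$$
Then average over $Y$. The left side becomes $D\,\mathbb EN_I$ for a run on $X$. Given $X$, the leaf $I$ is uniform on $n'$ leaves and independent of the run, so $\mathbb EN_I\le\mathbb E\tau/n'$. We obtain
$$\mathbb E\tau\ \ge\ \frac{n'}D\left[\Big(\beta-\delta-\sqrt{\frac{\rho}{\ln(k/\delta)}}\Big)\ln H-1\right].\tag{3}$$

Now take $k=\lfloor\log_4m\rfloor$ and $B=2k$. Then $B\le n$ and $n'\ge n/4$. Each leaf has at most $2+\binom{2k-1}{k-1}\le m$ ancestors.

Let $F_Y$ be the event that the output is not $s_Y$. Correctness gives $\mathbb P_Y[F_Y]\le\delta$. For a fixed $X$, the $n'$ choices of $I$ give distinct nodes $s_Y$, so $\beta\ge1-1/n'$. For large $k$, inequality (3) gives
$$\mathbb E\tau=\Omega(n\varepsilon^{-2}\ln k)=\Omega(n\varepsilon^{-2}\ln\ln m).$$

### C.4 Three phases

Put $q=\lfloor n/2\rfloor$ and $K=\lfloor\min\{m/2-1,\ (q/8)^{1/3}\}\rfloor$. The leaves are $\ell_i$ and $\ell'_i$ for $i\in\mathbb Z_q$. If $n$ is odd, the spare leaf is a low child of the root.

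The root has Min children $c=1,\dots,K$. Node $c$ has Max children $(c,i)$ for $i\in\mathbb Z_q$, and the children of $(c,i)$ form the pair
$$A(c,i)=\{\ell_i,\ell'_{i+c}\}.$$
Each leaf has at most $2K+2\le m$ ancestors.

For $z\in\mathbb Z_q^K$, let $\mu^z$ be low on the pairs $A(c,z_c)$, $c=1,\dots,K$, and high on the other leaves $\ell_i,\ell_i'$. Define $\mu^{z,c}$ in the same way, omitting the pair with index $c$. Note that $\mu^{z,c}$ does not depend on $z_c$.

Call $z$ *separated* if its coordinates have pairwise circular distance at least $K$. A uniform $z$ is separated with probability at least $1-K^3/q\ge7/8$. For separated $z$ the pairs $A(c,z_c)$ are disjoint. So $\mu^{z,c}$ is obtained from $\mu^z$ by making $A(c,z_c)$ high.

For separated $z$, we claim that $c$ is the only high child of the root under $\mu^{z,c}$. Every $c'\ne c$ is low because $A(c',z_{c'})$ is low. If $c$ were low, some pair $A(c,i)$ would consist of two low leaves. Then $i=z_{c'}$ and $i+c=z_{c''}+c''$ for some $c',c''\ne c$. If $c'=c''$, this gives $c=c'$, which is impossible. Otherwise $z_{c'}$ and $z_{c''}$ are at distance less than $K$, contrary to separation.

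Apply Lemma 4(b) to $\mu^z$, with $F_c$ the event that the output is $c$, and $H=\sqrt K$. On average over $c$, a run on $\mu^{z,c}$ draws at least
$$\frac1D\Big[\Big(1-\delta-\frac\rho{\sqrt K}\Big)\frac{\ln K}2-1\Big]=\Omega\Big(\frac{\ln K}D\Big)$$
samples from $A(c,z_c)$ in expectation. For uniform $z$, the same bound holds up to a factor $7/8$.

But $z_c$ is independent of the run on $\mu^{z,c}$, and the $q$ pairs $A(c,i)$ are disjoint. So this average is at most $\mathbb E\tau/q$. Hence
$$\mathbb E\tau=\Omega(qD^{-1}\ln K)=\Omega\big(n\varepsilon^{-2}\ln\min(m,n)\big).\qquad∎$$

## D Proof of Theorem 3

**Correctness.** Fix $s$ and a best leaf $\ell^*\in\mathcal L(s)$. Except with probability $2\alpha$, we have $|Y_{\ell^*}-\mu_{\ell^*}|\le\gamma$. In that case the test of $\ell^*$ fires except with probability $\alpha$. Then $\mathcal L(s)$ is closed by $\ell^*$ or by an earlier leaf, so
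$$Y_{\hat\ell(s)}\ge Y_{\ell^*}\ge V(s)-\gamma .$$

Given the past, a leaf with $\mu_\ell\le Y_\ell-2\gamma$ fires with probability at most $\alpha/x_\ell$. By Lemma 2(b), such a leaf closes $\mathcal L(s)$ with probability at most $\alpha\Lambda$. So except with probability $(\Lambda+3)\alpha=\delta$, we have $\mu_{\hat\ell(s)}>V(s)-3\gamma=V(s)-\varepsilon$.

**Number of samples.** By Lemma 1(iii) and Lemma 2(a), the expected cost is
$$O\Big(\gamma^{-2}\Big(n\ln\frac1\alpha+\mathbb E\sum_{\ell\text{ fires}}\ln x_\ell\Big)\Big)=O\Big(\frac n{\varepsilon^2}\ln\frac\Lambda\delta\Big).$$

**Lower bound.** Section C.2 gives the term $\ln(1/\delta)$. For the other term, take the DAG of Section C.3 with $k=\lfloor\log_4m\rfloor$ and $B=2k$, and give every node to Max. Exchange high and low inside the blocks in the definition of $X$, $I$ and $Y$.

Under $Y$, all $k$ leaves of $s_Y$ are now low. Making one of them high forces the algorithm to recommend it at $s_Y$ with probability at least $1-\delta$. These $k$ recommendation events are disjoint. Lemma 4(b) with $H=\sqrt k$, averaged as in Section C.3, gives
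$$\mathbb E\tau=\Omega(n'D^{-1}\ln k)=\Omega(n\varepsilon^{-2}\ln\ln m).\qquad∎$$

## E Proof of Theorem 4

**(a)** Delete the terms that contain both a variable and its negation. We may assume that the formula is not constant. Let the leaves be the $2n$ literals, and let $\mathcal T$ be the family of terms. A query to a variable gives a sample of either of its literals, with mean $1-p$ if the literal is true and $p$ otherwise.

Run Decide$(p,\,1-2p,\,\delta)$, and answer *true* if it returns a term. We change only test $0$. Place the two literals $\ell,\ell'$ of each variable next to each other in the sweep. No term contains both, so both loads are determined before either literal is tested. Query the variable repeatedly, following the likelihood ratio of "$\ell$ is false" to "$\ell$ is true". Stop when the ratio is at least $x_\ell/\alpha$, in which case $\ell$ fires, or at most $\alpha/x_{\ell'}$, in which case $\ell'$ fires.

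By the maximal inequality for nonnegative martingales, the true literal fires with probability at most $\alpha$ divided by its load. Otherwise the false literal fires. So (i) and (ii) hold for both literals, conditionally on the history before the variable is queried. With this conditioning, Section B.1 shows that the error probability is at most $\delta$ and that step 2 costs $O_p(n)$ queries.

Let $x$ be the load of the false literal of a variable. By Wald's identity, the expected number of queries to this variable in step 1 is at most
$$\frac{\ln(1/\alpha)+\ln x+\ln\rho}D .$$
The false literal fires with probability at least $1/2$. By Lemma 2(a) for $2n$ leaves, the expected sum of these loads is therefore at most $8n$. So step 1 costs at most $nD^{-1}\ln(1/\alpha)+O_p(n)$. Finally,
$$\ln(1/\alpha)=\ln(\Lambda/\delta)+\ln\ln(\Lambda/\delta)+\ln162,$$
which gives (a).

**(b)** The upper bound follows from (a). For the lower bound put
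$$h=\lceil\ln\ln m\rceil,\qquad k=\lfloor h^{-2}\ln m\rfloor,\qquad B=hk .$$
Take the monotone DNF whose terms are the $k$-subsets of the blocks of Section C.3. Its number of literal occurrences is at most $n\binom Bk\le n(eh)^k\le mn$.

Since $B\le n/h$, we have $n'=(1-o(1))n$. Also $\ln k=(1-o(1))\ln\ln m$. The formula is false on every $X$ and true on every $Y$. Let $F_Y$ be the event that the output is *false*, so that $\mathbb P_Y[F_Y]\le\delta$ and $\beta\ge1-\delta$. Inequality (3) holds for every $p$, and gives
$$\mathbb E\tau\ge(1-o(1))\,\frac nD\ln\frac k\delta .$$

**(c)** Read the DAG of Section C.4, with $K=\lfloor(q/8)^{1/3}\rfloor$, as the formula
$$\bigvee_{c=1}^K\ \bigwedge_{i\in\mathbb Z_q}\big(\ell_i\vee\ell'_{i+c}\big).$$
It has size $2qK=O(n^{4/3})$. For separated $z$, it is false on $\mu^z$ and true on every $\mu^{z,c}$. Apply Lemma 4(a), with $F$ the event that the output is *true* and $H=\sqrt K$. Averaging as in Section C.4 gives $\mathbb E\tau=\Omega_p(q\ln K)=\Omega_p(n\ln n)$. ∎
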